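\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\Large A Short Proof of Approximate Path-Controllability for Ensembles of Formation Systems over Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a compact family of formation systems, each with $N>n+1$ agents in $\R^n$, that share a strongly connected digraph and a control input. A theorem of X.~Chen says that the whole family can approximately follow any smooth trajectory of nondegenerate configurations, provided that the parameterization functions separate points and one of them never vanishes. We give a short, self-contained proof. It consists of a transitivity argument on the digraph, one change of variables in a linear differential equation, and one explicit matrix formula. No Lie extension theorem is invoked. The proof allows continuous targets, and continuous parameterization functions that separate points and have no common zero. We first treat an ensemble that starts on the target, and then determine exactly which other continuous, nondegenerate initial profiles are allowed. For small tolerances, all those within the tolerance are allowed. An example shows that this can fail for large tolerances.
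\end{abstract}

\section{Introduction}\label{sec:intro}

In ensemble control, one input is broadcast to a family of systems indexed by a parameter $\sigma$ in a space $\Sigma$. The members of the family respond to the input in different ways, and the question is whether these differences let each member follow its own prescribed path. Chen~\cite{chen} answered the question for families of multi-agent formations. Our purpose is to give a simpler proof of that result.

{\em Ensemble formation system.} Let $G=(V,E)$ be a digraph on the vertices $v_1,\ldots,v_N$, without self-loops. For each $\sigma\in\Sigma$, there are $N$ agents $x_{\sigma,i}\in\R^n$ that move according to
\begin{equation}\label{eq:agents}
\dot x_{\sigma,i}=\sum_{j:\,v_iv_j\in E}\ \sum_{s=1}^r u_{ij,s}(t)\,\rho_s(\sigma)\,(x_{\sigma,j}-x_{\sigma,i}),\qquad 0\le t\le T.
\end{equation}
The inputs $u_{ij,s}$ are integrable and independent of $\sigma$. Throughout, $\Sigma$ is a compact metric space and the {\bf parameterization functions} $\rho_s:\Sigma\to\R$ are continuous. In~\cite{chen}, $\Sigma$ is a compact real analytic manifold and the $\rho_s$ are analytic.

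The main theorem of that paper~\cite[Theorem~3.1]{chen} assumes that $G$ is strongly connected, that $N>n+1$, that the $\rho_s$ separate points, and that one of them has no zero. It concludes that~\eqref{eq:agents} can follow any smooth trajectory of nondegenerate configurations within any tolerance, uniformly in $t$ and $\sigma$.

{\em Outline of contribution.} The original proof handles matrices and functions of $\sigma$ separately. It must therefore produce a spanning set of matrices by commutators of {\em each} sufficiently large depth, which takes an analysis of paths, cycles, and semi-codistinguished sets~\cite[Section~4]{chen}. It then constructs a basis of velocities at each configuration, building on a lemma from~\cite{cbb}. Finally, it quotes the Lie extension theorem to turn commutators into inputs. We replace these three steps as follows.
\begin{enumerate}
\item We keep the functions attached to the matrices, and apply the Stone--Weierstrass theorem to the commutator of just two consecutive edges. Two edges $v_iv_j$ and $v_jv_k$ can then imitate an edge $v_iv_k$ together with its parameterization functions. So $G$ may be replaced by the complete digraph, and depths are never counted.
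\item We write down, in one formula, a linear differential equation that the target solves. No simplices, bases of velocities, or coefficient functions have to be chosen.
\item We prove the Lie extension that we need by one quadratic change of variables. The coefficients of the transformed equation converge uniformly, so no averaging theorem is required.
\end{enumerate}
The outside facts used are polynomial approximation and the basic theory of linear differential equations. We neither use nor reprove the depth bound in~\cite[Theorem~4.1]{chen}.

One point in the statement needs care. The definition of controllability in~\cite{chen} lets the initial condition differ from the target by less than the tolerance. If this is read as allowing {\em every} such initial condition for {\em every} tolerance, however large, the statement is false (Example~\ref{ex:winding}). Corollary~\ref{cor:initial} gives the conclusion for every target, tolerance, and continuous nondegenerate initial profile for which it is true.

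{\em Literature review.} The closest work is~\cite{chen}, and we know of no other proof of its theorem. From it we take the overall strategy, the space $\A^*$ of traceless zero-row-sum matrices, and the identities~\eqref{eq:identities}, which we verify again. For a single formation, Chen, Belabbas, and Ba\c{s}ar~\cite[Proposition~13]{cbb} related Lie brackets to the transitive closure of $G$; our first step carries their idea over to ensembles. They also append a column of ones to a configuration, as we do. Generating polynomials in the parameter by brackets is due to Li and Khaneja~\cite{lk}. See~\cite{structure} for its combination with the Stone--Weierstrass theorem, and Zhang and Li~\cite{zl} for closed Lie algebras of matrix-valued functions in the semisimple setting.

Realizing brackets by fast oscillations is classical; see Kurzweil and Jarn\'{\i}k~\cite{kj} and Sussmann and Liu~\cite{sl,liu}. Adjoining one bracket at a time follows Agrachev, Baryshnikov, and Sarychev~\cite[Section~6.3]{abs}; see also~\cite{as}. Our change of variables is a truncation of the kick-operator transformation for periodically driven quantum systems~\cite{gd}. Thus Section~\ref{ssec:extension} is a short proof of a known principle, included so that no part of the work is left to a citation.

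{\em Organization of the paper.} Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:main} states the results. The algebraic part of the proof is in Section~\ref{sec:algebra} and the analytic part is in Section~\ref{sec:analysis}.

\section{Definitions and notations}\label{sec:defs}

{\em 1. Matrices.} We write $e_1,\ldots,e_N$ for the coordinate vectors of $\R^N$, $\1$ for their sum, and $[C,D]:=CD-DC$. Set
$$
A_{ij}:=e_i(e_j-e_i)^\top\quad(i\ne j),\qquad
\A^*:=\{A\in\R^{N\times N}\mid A\1=0,\ \tr A=0\}.
$$

{\em 2. Functions.} Let $K:=[0,T]\times\Sigma$. Functions of $t$ alone or of $\sigma$ alone are also regarded as functions on $K$, and a dot means $\partial/\partial t$. Matrices carry the induced two-norm, and $\|\cdot\|_\infty$ is its supremum over the domain of a function. All limits and closures of functions refer to $\|\cdot\|_\infty$. A family of functions {\bf separates points} if any two distinct points are given different values by some member. The Stone--Weierstrass theorem states that, on a compact metric space, the real polynomials in such a family of continuous functions are dense among all continuous real functions.

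{\em 3. Transition matrices.} For continuous $B:K\to\R^{N\times N}$, let $\Phi_B$ be the solution of $\dot\Phi_B=B\Phi_B$ with $\Phi_B(0,\cdot)=I$. It is continuous on $K$, and variation of constants gives
\begin{equation}\label{eq:continuity}
\|\Phi_B-\Phi_{B'}\|_\infty\le T\,\|B-B'\|_\infty\,e^{T\max\{\|B\|_\infty,\|B'\|_\infty\}}.
\end{equation}

{\em 4. Configurations.} A configuration is a matrix $X\in P:=\R^{N\times n}$ whose rows are the positions of the agents. It is {\bf nondegenerate} if the rows affinely span $\R^n$, that is, if the $N\times(n+1)$ matrix $(X\ \ \1)$ has rank $n+1$. Let $Q$ be the set of nondegenerate configurations. For $N>n+1$, it is the complement of a proper algebraic set, so it is open and dense. It is also path-connected. Indeed, subtracting the first row from the others identifies $Q$ with the product of $\R^n$ and the set of $(N-1)\times n$ matrices of rank $n$. The latter set is the image of the path-connected group $\mathrm{GL}^+_{N-1}(\R)$ under taking the first $n$ columns.

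\section{Controllability of the ensemble}\label{sec:main}

In matrix form, system~\eqref{eq:agents} reads
\begin{equation}\label{eq:system}
\dot X=UX,\qquad U(t,\sigma):=\sum_{v_iv_j\in E}\ \sum_{s=1}^r u_{ij,s}(t)\,\rho_s(\sigma)\,A_{ij}.
\end{equation}
A {\bf profile} is a continuous map $\Sigma\to Q$, and a {\bf target} is a continuous map $K\to Q$.

\begin{definition}
A target $\hat X$ is {\bf $\epsilon$-trackable} from a profile $X^0$ if, for some integrable inputs, the solution of~\eqref{eq:system} with $X(0,\cdot)=X^0$ satisfies $\|X-\hat X\|_\infty<\epsilon$.
\end{definition}

Since $K$ is compact, this is the same as asking for an error below $\epsilon$ at every $(t,\sigma)$. The hypotheses of the next theorem are implied by those of~\cite[Theorem~3.1]{chen}.

\begin{theorem}\label{thm:main}
Assume that $G$ is strongly connected, that $N>n+1$, and that $\rho_1,\ldots,\rho_r$ separate points and have no common zero. Then every target $\hat X$ is $\epsilon$-trackable from $\hat X(0,\cdot)$ for every $\epsilon>0$. The inputs can be taken smooth.
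\end{theorem}

Other initial profiles reduce to this case.

\begin{corollary}\label{cor:initial}
Under the assumptions of Theorem~\ref{thm:main}, a target $\hat X$ is $\epsilon$-trackable from a profile $X^0$ if and only if there is a continuous map
\begin{equation}\label{eq:connect}
\tilde X:K\to Q\quad\mbox{with}\quad \tilde X(0,\cdot)=X^0\quad\mbox{and}\quad\|\tilde X-\hat X\|_\infty<\epsilon.
\end{equation}
Such a map exists whenever $\|X^0-\hat X(0,\cdot)\|_\infty<\min\{\epsilon,d\}$, where $d>0$ is the distance from $\hat X(K)$ to $P\setminus Q$.
\end{corollary}

\begin{proof}
Given $\tilde X$, apply Theorem~\ref{thm:main} to it with tolerance $\epsilon-\|\tilde X-\hat X\|_\infty$. Conversely, a solution $X$ of~\eqref{eq:system} starting from $X^0$ is continuous on $K$. It stays in $Q$, because $(X\ \ \1)$ solves the same linear equation and hence has constant rank. So a tracking solution serves as $\tilde X$. For the last assertion, take $\tilde X:=\hat X+X^0-\hat X(0,\cdot)$.
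\end{proof}

\begin{remark}
In~\cite[Definition~4]{chen}, the ensemble starts from ``an initial condition'' in $Q$ within $\epsilon$ of $\hat X(0,\cdot)$. If this means some initial condition, or the matching one as in~\cite[Definition~3]{structure}, then Theorem~\ref{thm:main} contains Chen's theorem. If it means a prescribed profile, then Corollary~\ref{cor:initial} gives the conclusion for all $\epsilon\le d$, and for larger $\epsilon$ exactly when~\eqref{eq:connect} can be met. The proof in~\cite[Section~5.3]{chen} begins by choosing a smooth map as in~\eqref{eq:connect}, so it too requires a continuous initial profile. The next example shows that this choice is not always possible.
\end{remark}

\begin{example}\label{ex:winding}
Take $n=1$, $N=3$, $T=1$, and let $G$ be a directed cycle. Let $\Sigma=\R/2\pi\mathbb{Z}$, with parameterization functions $1,\cos\sigma,\sin\sigma$. All hypotheses of~\cite[Theorem~3.1]{chen} hold, and $Q$ is $\R^3$ with the line $\R\1$ removed. With $a,b$ an orthonormal basis of $\1^\perp$, set
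$$
\hat X(t,\sigma):=(1+3t)(a\cos\sigma+b\sin\sigma),\qquad X^0(\sigma):=a,\qquad\epsilon:=3.
$$
The initial error is at most $2$. The loop $\hat X(1,\cdot)$ winds once around the line at distance $4$, so every loop within $3$ of it also winds once. The constant loop $X^0$ has winding number zero. Hence there is no map as in~\eqref{eq:connect}, and $\hat X$ is not $\epsilon$-trackable from $X^0$.
\end{example}

{\em Sketch of proof of Theorem~\ref{thm:main}.} After smoothing in $t$, the target solves $\dot X=BX$ for a continuous $B:K\to\A^*$ (Proposition~\ref{prop:lift}). Every such $B$ lies in the closed Lie algebra generated by the control matrices (Proposition~\ref{prop:algebra}). For $B$ in that algebra, $\Phi_B$ is a limit of transition matrices of~\eqref{eq:system} (Proposition~\ref{prop:extension}).

\section{Closed Lie algebra and transitivity}\label{sec:algebra}

Let $\mathcal S_0:=\{\rho_sA_{ij}\mid v_iv_j\in E,\ 1\le s\le r\}$. Let $\mathcal S$ be the smallest set of matrix-valued functions on $\Sigma$ that contains $\mathcal S_0$ and is closed under pointwise commutators. A {\bf combination} of a subset $\mathcal S'\subseteq\mathcal S$ is a finite sum $\sum_l u_l(t)C_l(\sigma)$, with $C_l\in\mathcal S'$ and $u_l$ smooth real functions. Thus the combinations of $\mathcal S_0$ are the matrices $U$ in~\eqref{eq:system} with smooth inputs.

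Let $\bbL$ be the closure of the set of combinations of $\mathcal S$. It is a vector space that is stable under multiplication by $t$. It is also closed under commutators, because $[uC,u'C']=uu'[C,C']$.

\begin{proposition}\label{prop:algebra}
If $G$ is strongly connected and the $\rho_s$ separate points and have no common zero, then $\bbL$ contains every continuous map $K\to\A^*$.
\end{proposition}

Call a pair $(i,j)$ with $i\ne j$ {\bf available} if $\rho_sA_{ij}\in\bbL$ for all $s$.

\begin{lemma}\label{lem:twoedges}
Let the $\rho_s$ be as in Proposition~\ref{prop:algebra}. If $(i,j)$ and $(j,k)$ are available, with $k=i$ allowed, then $f\,[A_{ij},A_{jk}]\in\bbL$ for every continuous $f:K\to\R$.
\end{lemma}

\begin{proof}
The matrix $M:=[A_{ij},A_{jk}]$ satisfies
\begin{equation}\label{eq:identities}
M=\begin{cases}A_{ik}-A_{ij}&\mbox{if }k\ne i,\\ A_{ji}-A_{ij}&\mbox{if }k=i,\end{cases}
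\qquad\mbox{and}\qquad [A_{jk},M]=M.
\end{equation}
Indeed, if $k\ne i$, then $A_{jk}A_{ij}=0$ and $M=e_i(e_k-e_j)^\top$, whence $A_{jk}M=0$ and $MA_{jk}=-M$. If $k=i$, then $A_{ij}A_{ji}=-A_{ij}$ and $A_{ji}A_{ij}=-A_{ji}$ give the value of $M$, and $[A_{ji},M]=-[A_{ji},A_{ij}]=M$.

The continuous functions $f$ with $fM\in\bbL$ form a closed vector space $J$, stable under multiplication by $t$. Put $q:=\sum_s\rho_s^2>0$. The relations
$$
qM=\sum_{s}[\rho_sA_{ij},\rho_sA_{jk}],\qquad \rho_sfM=[\rho_sA_{jk},fM]
$$
show that $q\in J$ and that $J$ is stable under multiplication by each $\rho_s$. So $pq\in J$ for every polynomial $p$ in $t,\rho_1,\ldots,\rho_r$. These functions separate the points of $K$. By the Stone--Weierstrass theorem, for any continuous $f$ we can let $p$ tend to $f/q$, and so $f\in J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algebra}]
If $(i,j)$ and $(j,k)$ are available and $k\ne i$, then Lemma~\ref{lem:twoedges} and~\eqref{eq:identities} give
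$$
\rho_sA_{ik}=\rho_sA_{ij}+\rho_s[A_{ij},A_{jk}]\in\bbL,
$$
so $(i,k)$ is available. The edges of $G$ are available and $G$ is strongly connected. Hence all pairs are available.

Consider the vector space of matrices $M$ such that $fM\in\bbL$ for all continuous $f$, and write $\equiv$ for congruence modulo this space. Lemma~\ref{lem:twoedges} now gives $A_{ij}\equiv A_{ik}$ and $A_{ij}\equiv A_{ji}$ whenever these matrices are defined. For $i\ne k$, it follows that $A_{ij}\equiv A_{ik}\equiv A_{ki}\equiv A_{kl}$. So all the $A_{ij}$ are congruent. A matrix $A=(a_{ij})\in\A^*$ equals $\sum_{i\ne j}a_{ij}A_{ij}$, and $\sum_{i\ne j}a_{ij}=-\tr A=0$. Therefore $A\equiv0$. To finish, expand a continuous map $K\to\A^*$ in a basis of $\A^*$.
\end{proof}

\section{Analysis of transition matrices}\label{sec:analysis}

\subsection{Lie extension by a change of variables}\label{ssec:extension}

Let $\mathcal T$ be the closure of the set of transition matrices $\Phi_U$ of~\eqref{eq:system} with smooth inputs.

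\begin{proposition}\label{prop:extension}
If $B\in\bbL$, then $\Phi_B\in\mathcal T$.
\end{proposition}

We first produce a single commutator.

\begin{lemma}\label{lem:bracket}
Let $B:K\to\R^{N\times N}$ and $C,D:\Sigma\to\R^{N\times N}$ be continuous, and let $u:[0,T]\to\R$ be smooth. Put
$$
H:=\omega\big(2u\cos(\omega^2t)\,C-\sin(\omega^2t)\,D\big).
$$
Then $\Phi_{B+H}\to\Phi_{B+u[C,D]}$ as $\omega\to\infty$.
\end{lemma}

\begin{proof}
All estimates below are uniform on $K$. Set
$$
F:=\omega^{-1}\big(2u\sin(\omega^2t)\,C+\cos(\omega^2t)\,D\big),\qquad R:=I-F+\tfrac12F^2.
$$
Then $F=O(\omega^{-1})$, $H=O(\omega)$, and $\dot F=H+O(\omega^{-1})$. Hence
$$
\dot R=-H+\tfrac12(HF+FH)+O(\omega^{-1}),\qquad RH=H-FH+O(\omega^{-1}).
$$
The identity $\cos^2+\sin^2=1$ gives $[H,F]=2u[C,D]$ exactly, and so
$$
\dot R+RH=\tfrac12[H,F]+O(\omega^{-1})=u[C,D]+O(\omega^{-1}).
$$
For large $\omega$, the matrix $R$ is invertible and $R^{\pm1}=I+O(\omega^{-1})$. Thus $\Psi:=R\,\Phi_{B+H}$ solves $\dot\Psi=B_\omega\Psi$ with
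$$
B_\omega:=(\dot R+RH+RB)R^{-1}=B+u[C,D]+O(\omega^{-1}).
$$
It follows that $\Phi_{B+H}=R^{-1}\,\Phi_{B_\omega}\,R(0,\cdot)$, which tends to $\Phi_{B+u[C,D]}$ by~\eqref{eq:continuity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extension}]
Call $\mathcal S'\subseteq\mathcal S$ {\em good} if $\Phi_B\in\mathcal T$ for every combination $B$ of $\mathcal S'$. The set $\mathcal S_0$ is good by the definition of $\mathcal T$.

Let $\mathcal S'$ be good and let $C,D\in\mathcal S'$. A combination of $\mathcal S'\cup\{[C,D]\}$ has the form $B+u[C,D]$, where $B$ is a combination of $\mathcal S'$. With $H$ as in Lemma~\ref{lem:bracket}, $B+H$ is again a combination of $\mathcal S'$, so $\Phi_{B+H}\in\mathcal T$. Since $\mathcal T$ is closed, the lemma shows that $\mathcal S'\cup\{[C,D]\}$ is good.

Any finitely many elements of $\mathcal S$ are reached from $\mathcal S_0$ in finitely many such steps, so $\mathcal S$ is good. By~\eqref{eq:continuity}, the conclusion passes to the closure $\bbL$.
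\end{proof}

\subsection{A linear equation for the target}

\begin{proposition}\label{prop:lift}
Let $N>n+1$, and let $Z$ be a target such that $\dot Z$ exists and is continuous on $K$. Then $\dot Z=BZ$ for some continuous $B:K\to\A^*$.
\end{proposition}

\begin{proof}
The matrix $Y:=(Z\ \ \1)$ has full column rank, so $Y^+:=(Y^\top Y)^{-1}Y^\top$ is continuous and $Y^+Y=I_{n+1}$. Define
$$
B:=\dot YY^+-\frac{\tr(\dot YY^+)}{N-n-1}\,(I-YY^+).
$$
Then $BY=\dot Y=(\dot Z\ \ 0)$, which says that $BZ=\dot Z$ and $B\1=0$. Since $\tr(I-YY^+)=N-n-1$, we also have $\tr B=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose a target $Z$ with continuous $\dot Z$ such that $Z(0,\cdot)=\hat X(0,\cdot)$ and $\|Z-\hat X\|_\infty<\epsilon$. If $\hat X$ is smooth, take $Z=\hat X$. In general, take a Bernstein polynomial of $\hat X$ in $t$ of high degree. These polynomials agree with $\hat X$ at $t=0$ and converge to it uniformly on $K$, so they eventually take values in the open set $Q$.

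By Proposition~\ref{prop:lift}, $Z=\Phi_B\,\hat X(0,\cdot)$ for a continuous $B:K\to\A^*$. By Proposition~\ref{prop:algebra}, $B\in\bbL$. By Proposition~\ref{prop:extension}, there is a sequence of smooth inputs whose matrices $U_m$ satisfy $\Phi_{U_m}\to\Phi_B$. The corresponding solutions $\Phi_{U_m}\hat X(0,\cdot)$ of~\eqref{eq:system} converge to $Z$ uniformly on $K$. For large $m$, they are within $\epsilon$ of $\hat X$. \qed

\section{Conclusions}

We have reproved Chen's controllability theorem and made precise the initial profiles for which it holds. Each hypothesis has a single role. The conditions on the parameterization functions give the approximation in Lemma~\ref{lem:twoedges}. Strong connectivity makes every pair of agents available. The inequality $N>n+1$ leaves a direction orthogonal to the columns of $(Z\ \ \1)$, in which the trace can be corrected without moving any agent.

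\end{document}
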